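\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\eps}{\epsilon}
\newcommand{\bits}{\{0,1\}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Cert}{\mathrm{Cert}}
\newcommand{\poly}{\mathrm{poly}}

\title{Conditional Superpolynomial Lower Bounds for Properly Learning\\
Decision Trees with Classical or Quantum Queries\\
under the Uniform Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article shows, under exponential-time assumptions, that decision trees cannot be \emph{properly} learned in polynomial time. The lower bounds hold for learners that:
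\begin{itemize}
\item need only succeed under the uniform distribution, on targets computed exactly by a tree of size $s$;
\item may make classical membership queries or, if the assumption is made for quantum computation, quantum membership queries.
\end{itemize}
The target functions combine small addressing functions with a recursive function that is much easier to check than to compute. We prove the following:
\begin{itemize}
\item Assuming the non-uniform Exponential Time Hypothesis (ETH), or Gap-ETH, no algorithm outputs an $\eps$-accurate decision tree, of any size, in time $\poly(n,s,1/\eps)$. This answers a question of Blanc, Lange, Qiao and Tan. For every fixed $\theta\in(0,1)$, error $2^{-(\log s)^\theta}$ already requires time $s^{(\log\log s)^{\Omega(1)}}$.
\item With the same assumption and error, finding a tree of size $s^{O(1)}$ requires time $s^{\Omega(\log\log s/\log\log\log s)}$, even on $n\le\log^2 s$ variables. For such $n$, time $s^{O(\log\log s)}$ suffices.
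\item Assuming a small-soundness form of Gap-ETH, no polynomial-time proper learner achieves any fixed error below $1/2$.
\end{itemize}
\end{abstract}

\section{Introduction}

\subsection{Motivation}

A learning algorithm is \emph{proper} if its hypothesis has the same form as the target. For decision trees this is often the purpose of learning, since a tree can be inspected and can be evaluated by examining only a few attributes.

Under the uniform distribution, the simplest trees can be properly learned from rather weak oracles. At\i c\i\ and Servedio \cite{AS07} learn a function of $k$ out of $n$ variables (a \emph{$k$-junta}) by using a few quantum examples to expose its influential variables, and then filling in a table from classical examples. Their hypothesis is a decision tree with at most $2^k$ leaves, and it is found in time $\poly(n,2^k,1/\eps)$. In a general tree, however, the variables that matter change from branch to branch. The standard example is the addressing function, which \cite{AS07} use in their lower bound for testing juntas.

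Trees of size $s$ can be learned \emph{improperly} in polynomial time, both from membership queries \cite{KM93} and from quantum examples \cite{BJ99}. Blanc, Lange, Qiao and Tan \cite{BLQT21} obtained a proper learner by searching over the influential variables at each node. It uses membership queries and runs in time $\poly(n)\cdot s^{O(\log\log s)}$ for constant error. They then posed the problem of reaching polynomial time \cite{BLQT22}.

The known hardness results do not address this problem, because they rely on a specially designed distribution over examples (see Section~\ref{sec:known}). A reduction for the uniform distribution must make the difficulty visible on a noticeable part of the cube. It must also answer queries everywhere on the cube, in agreement with a small tree that it cannot find itself. This paper gives such a reduction. Since the reduction has a circuit for the target, it can supply quantum oracles as well.

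\subsection{Our results}

The assumptions below are stated in Section~\ref{sec:assumptions}. In both theorems the distribution is uniform, the target is exactly a decision tree of size at most $s$, and the learner has membership queries.

\begin{theorem}\label{thm:main}
Assume non-uniform ETH or Gap-ETH, and fix $\theta\in(0,1)$. Consider learning size-$s$ decision trees on $n\le\log^2 s$ variables to error $\eps=2^{-(\log s)^\theta}$.
\begin{enumerate}
\item[(a)] There is $c>0$ such that no proper learner runs in time $s^{(\log\log s)^c}$.
\item[(b)] For every $C\ge1$ there is $c>0$ such that no proper learner whose hypothesis has size at most $s^C$ runs in time $s^{c\log\log s/\log\log\log s}$.
\end{enumerate}
In particular, no proper learner for decision trees runs in time $\poly(n,s,1/\eps)$.
\end{theorem}

Part (b) is optimal up to the factor $\log\log\log s$ in the exponent, since time $s^{O(\log\log s)}$ suffices for these values of $n$ and $\eps$ \cite{MR02}.

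The error in Theorem~\ref{thm:main} is $s^{-o(1)}$, but it tends to zero. Under a less standard assumption, the same construction rules out even a constant advantage over guessing.

\begin{theorem}\label{thm:const}
Assume small-soundness Gap-ETH. For every constant $\gamma\in(0,1/2)$, no proper learner for size-$s$ decision trees achieves error $1/2-\gamma$ in time $\poly(n,s)$.
\end{theorem}

If the assumptions are made for quantum circuits or algorithms, then both theorems hold for quantum learners with quantum membership queries, and hence for learners with quantum examples. Under those assumptions, the efficient proper learning of juntas in \cite{AS07} does not extend to decision trees with any of the oracles considered there.

\subsection{Organization}

Section~\ref{sec:prelim} contains the models, the assumptions and the results that we quote. Section~\ref{sec:construction} turns a system of constraints into a Boolean function and bounds the size of its decision trees. Section~\ref{sec:lower} derives the two theorems.

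\section{Preliminaries}\label{sec:prelim}

\subsection{The problem and the models}

Logarithms are to base 2, and $[w]=\{1,\dots,w\}$. The \emph{size} of a decision tree is its number of leaves. The \emph{error} of a tree $T$ with respect to $f:\bits^n\to\bits$ is $\Pr_x[T(x)\ne f(x)]$ for uniform $x$.

\begin{description}
\item[Proper learning.] The learner receives $n$, $s$, $\eps$ and oracle access to a function $f$ that has a decision tree of size at most $s$. With probability at least $2/3$ it must write down a decision tree of error at most $\eps$. Unless we say otherwise, the size of this tree is limited only by the running time.
\item[Classical oracles.] A membership query $x$ returns $f(x)$. It can simulate a uniform random example.
\item[Quantum oracles.] A quantum membership query maps $|x,y\rangle$ to $|x,y\oplus f(x)\rangle$. One such query produces a uniform quantum example $2^{-n/2}\sum_x|x,f(x)\rangle$, or a draw from the Fourier sampling oracle of \cite{AS07}.
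\end{description}
A circuit for $f$ implements each of these oracles with polynomial overhead.

\subsection{Complexity assumptions}\label{sec:assumptions}

The \emph{value} of a system of constraints is the largest fraction of them satisfied by one assignment.

\begin{description}
\item[Non-uniform ETH] (see \cite{IPZ01}). For some $\delta>0$, satisfiability of 3CNF formulas with $N$ clauses cannot be decided by circuits of size $O(2^{\delta N})$.
\item[Gap-ETH] \cite{Din16,MR17}. For some $\delta,\eta>0$, no randomized $O(2^{\delta N})$-time algorithm distinguishes satisfiable 3CNF formulas with $N$ clauses from those of value at most $1-\eta$.
\item[Small-soundness Gap-ETH.] For every $\eta>0$ there are a finite alphabet $\Sigma_0$ and $\delta>0$ with the following property. Given two-variable constraints over $\Sigma_0$ on the edges of a regular $N$-vertex graph, no randomized $O(2^{\delta N})$-time algorithm distinguishes value 1 from value at most $\eta$.
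\end{description}
The third assumption is used only for Theorem~\ref{thm:const}. It would follow from randomized ETH given regular two-query PCPs of linear size, constant alphabet and arbitrarily small constant soundness. We do not know whether it follows from Gap-ETH.

\subsection{Additional tools}

We use the linear-length PCPs of Ben-Sasson, Kaplan, Kopparty, Meir and Stichtenoth. Their verifier is non-uniform, which is the only reason that we need the non-uniform version of ETH.

\begin{fact}[See \cite{BKKMS16}]\label{fact:pcp}
For every constant $\alpha>0$ there is a verifier, given by randomized circuits of polynomial size, that behaves as follows on a Circuit-SAT instance of size $N$. It nonadaptively reads $O(N^\alpha)$ bits of a proof of length $O(N)$. If the instance is satisfiable, some proof is always accepted. Otherwise every proof is accepted with probability at most $1/2$.
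\end{fact}

For the promise problem in Gap-ETH there is a uniform verifier with these properties: check a constant number of random clauses.

\begin{fact}\label{fact:depth}
In a decision tree of size $S$, a uniform input follows a path of length more than $D$ with probability at most $S2^{-D}$.
\end{fact}

Here and below, we assume without loss of generality that no path reads a variable twice. Fact~\ref{fact:depth} is then a union bound over the leaves.

\section{From constraints to decision trees}\label{sec:construction}

\subsection{A first approach}

We start with an informal account. Take a system of constraints on $w$ variables over a large alphabet, with a solution $\sigma$. Attach a rare event to each (variable, value) pair, and call the pair \emph{marked} when its event occurs. Call a constraint \emph{blocked} if each of its satisfying assignments uses a marked pair. Consider the parity of the number of blocked constraints.

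A tree built from $\sigma$ can inspect the $w$ pairs used by $\sigma$. On a typical input, this shows that almost no constraint is blocked, and the few others can be examined directly. Conversely, a tree that does this with $O(w)$ pairs yields short lists of values that locally satisfy most constraints. Because the alphabet is large, $w$ can be much smaller than the number of bits in $\sigma$. Thus time $2^{O(w)}$ should be too short to find such a tree.

The difficulty is that this parity need not have a small \emph{exact} tree. When many pairs of $\sigma$ are marked, nearly everything has to be read. Cutting off these rare branches gives a small tree. But the cut depends on $\sigma$, so a reduction could not answer membership queries to that tree.

To repair this, we divide the constraints into small groups, called zones, and give each zone a value. Knowing $\sigma$, a tree can guess all the values at once. Its guess can be wrong only in a zone with too many marks, a condition that does not refer to $\sigma$. Checking this condition in every zone would cost too much. We therefore combine the values by a function $\Phi$ whose output can be \emph{checked} in few zones, although \emph{computing} it takes many more. This use of a unique certificate to handle exceptional inputs is related to the cheat sheets of Aaronson, Ben-David and Kothari \cite{ABK16}.

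\subsection{A function that is easier to check than to compute}

We build $\Phi$ from a partition of $\bits^4$ into edges. This partition was used by Savick\'y \cite{Sav02} and by Kothari, Racicot-Desloges and Santha \cite{KRS15} to separate decision trees from subcube partitions. We add a parity at each level, which gives a separation under the uniform distribution.

Define $\omega:\bits^4\to\{0,1,2,3\}$ as follows. If $u_1=u_2=u_3$, then $\omega(u_0,u_1,u_2,u_3)=0$. Otherwise exactly one of the pairs $(u_1,u_2)$, $(u_2,u_3)$, $(u_3,u_1)$ equals $(0,1)$, and $\omega(u)$ is the index in $\{1,2,3\}$ missing from that pair. For every $i$,
\begin{equation}\label{eq:omega}
\text{the event $\omega(u)=i$ does not depend on $u_i$, and has probability $1/4$.}
\end{equation}

Take a complete 4-ary tree of height $h$ whose leaves hold strings $a_z\in\bits^{h+1}$, for $z\in[4^h]$. An internal node applies $\omega$ to the first bits of its four children and \emph{discards} the indicated child. Its value is the bitwise XOR of the three other children's values, with their first bits removed. The value of the root is a single bit, which we call $\Phi(a)$.

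For a node $v$, let $\Cert_v(a)$ be the set of leaves reachable from $v$ without entering a discarded child. Write $\Cert(a)$ when $v$ is the root. Thus $|\Cert(a)|=3^h$.

\begin{lemma}\label{lem:phi}
\begin{enumerate}
\item[(a)] If $a'$ agrees with $a$ on $\Cert(a)$, then $\Cert(a')=\Cert(a)$ and $\Phi(a')=\Phi(a)$.
\item[(b)] Suppose a randomized algorithm queries whole coordinates of a uniform $a$, making $Q$ queries in expectation. Then it outputs $\Phi(a)$ with probability at most $\frac12+\frac12Q(4/13)^h$.
\item[(c)] An adversary can answer any sequence of fewer than $(13/4)^h$ coordinate queries so that both values of $\Phi$ remain possible.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds at every node, by induction on its height. The three retained children keep their values and their certificates, and by \eqref{eq:omega} the same child is discarded.

For (b), fix the algorithm's coins. Call a node $v$ \emph{complete} once all of $\Cert_v(a)$ has been queried. By (a), the answers received so far determine whether $v$ is complete, and determine its value if it is.

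We claim that, conditioned on any transcript, the value of an incomplete node is uniform. This is clear for a leaf. The four children of an internal node are conditionally independent, and by induction the incomplete ones are uniform. Condition further on their first bits. If the node is incomplete, then some retained child is incomplete. The remaining bits of that child make the XOR uniform, which proves the claim.

Now fix an internal node $v$, and consider the first moment, if there is one, at which a child of $v$ becomes complete. The other three children are then incomplete, so their first bits are independent and uniform. By \eqref{eq:omega}, the completed child is the discarded one with conditional probability $1/4$. Moreover, if $v$ is complete at the end, then so are its three retained children. Hence the expected number of complete children of $v$ at the end is at least
\[
3\Pr[v\text{ is complete}]+\tfrac14\Pr[\text{some child is complete}]\ \ge\ \tfrac{13}{4}\Pr[v\text{ is complete}].
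\]
Applying this level by level gives $Q\ge(13/4)^h\Pr[\text{the root is complete}]$. When the root is incomplete, the output is correct with conditional probability $1/2$. This proves (b).

By (b), an algorithm that is always correct makes at least $(13/4)^h$ queries in the worst case. An adversary can answer each query so that the deterministic query complexity of the remaining function drops by at most one. This proves (c).
\end{proof}

\subsection{The target function}

Let $\Sigma$ be an alphabet of size $K\ge2$. A \emph{constraint} consists of a nonempty set of variables from $[w]$ and a collection of satisfying assignments to them. We regard an assignment as a set of (variable, value) pairs. A set $L\subseteq[w]\times\Sigma$ \emph{meets} a constraint if it contains one of its satisfying assignments.

\begin{definition}
A \emph{$(w,K,q)$-source} is a distribution on constraints with at most $q$ variables, in which each variable occurs with probability at most $2q/w$. It is \emph{satisfiable} if one assignment satisfies every constraint in its support. It is \emph{$G$-far} if every $L$ with $|L|\le Gw$ meets a random constraint with probability at most $1/2$.
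\end{definition}

Besides a source, the construction takes a number $\gamma\in(0,1/2]$ and positive integers $G,h,\ell,b$. Put
\begin{gather*}
Z=4^h,\qquad M=\Big\lfloor\frac{w}{3^hqK}\Big\rfloor,\qquad B=\Big\lfloor\frac{w}{Z(qK+h+2)}\Big\rfloor,\qquad \Delta=\lceil\log w\rceil,\\
R=\frac{\gamma}{4}\Big(\frac{13}{4}\Big)^h,\qquad s=2^{6bw},\qquad D=Gbw .
\end{gather*}
Throughout this section we assume
\begin{equation}\label{eq:params}
\ell<2^b,\qquad B\ge1,\qquad (13/12)^h\ge128\,GqK(b+\log K+2)/\gamma .
\end{equation}
Then $Z\le w$ and $M\ge1$. Therefore $M\ge w/(2\cdot3^hqK)$, and
\begin{equation}\label{eq:RM}
RM\ge16\,Gw(b+\log K+2).
\end{equation}

A \emph{gadget} is a block of input bits consisting of $b$ address bits and $2^b$ cells of $\ell$ bits each. It is \emph{marked} if the addressed cell is all ones, which happens with probability $2^{-\ell}$. The address makes the cost of ruling out a mark comparable to the logarithm of the gadget's tree size.

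\begin{observation}\label{obs:gadget}
A tree of size at most $4^b$ decides whether a gadget is marked. If fewer than $b$ of its bits are fixed, then the gadget can be marked by setting at most $b+\ell$ of the other bits.
\end{observation}

\begin{proof}
Read the address, and then read the addressed cell up to its first zero. This gives $2^b(\ell+1)\le4^b$ leaves. For the second claim, suppose $j$ address bits are fixed. Then $2^{b-j}$ addresses remain possible, and fewer than $b-j$ cells contain a fixed bit. Choose a possible address whose cell has no fixed bit, and fill that cell with ones.
\end{proof}

Draw $Z$ lists of $M$ constraints each, all independently from the source. These lists are the \emph{zones}. Repeated constraints count as distinct. The input $x\in\bits^n$ consists of the following disjoint blocks:
\begin{itemize}
\item a \emph{public gadget} for each pair in $[w]\times\Sigma$;
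\item a \emph{private gadget} and an $(h+1)$-bit \emph{key} for each of the $ZM$ constraints.
\end{itemize}
The public gadgets \emph{of a constraint} are those of its variables, with all $K$ values. There are at most $qK$ of them.

A constraint is \emph{active} if its private gadget is marked and each of its satisfying assignments contains a pair whose public gadget is marked. Let $a_z(x)$ be the XOR of the keys of the active constraints in zone $z$. A zone is \emph{overloaded} if more than $B$ of its constraints have a marked public gadget. The target is
\begin{equation}\label{eq:target}
f(x)=\begin{cases}\Phi(a(x))&\text{if no zone in $\Cert(a(x))$ is overloaded,}\\ 0&\text{otherwise.}\end{cases}
\end{equation}
Given the truth tables of the constraints, $f$ can be evaluated in time $\poly(n,K^q)$. No solution of the constraints is needed for this.

\subsection{An upper bound for satisfiable sources}

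\begin{proposition}\label{prop:yes}
If the source is satisfiable, then $f$ is computed exactly by a decision tree of size at most $s$.
\end{proposition}

\begin{proof}
Let $\sigma$ satisfy all the constraints. The tree works in three stages.
\begin{enumerate}
\item Evaluate the $w$ public gadgets $(i,\sigma_i)$. \emph{Flag} every constraint that has a variable $i$ for which this gadget is marked. Since $\sigma$ satisfies each constraint, every active constraint is flagged.
\item In each zone $z$ with at most $B$ flagged constraints, evaluate the public gadgets, the private gadget and the key of each flagged constraint. This determines $a_z(x)$; put $\tilde a_z=a_z(x)$. Every other zone is overloaded; there put $\tilde a_z=0^{h+1}$.
\item Evaluate the public gadgets of all constraints in the zones of $\Cert(\tilde a)$. Output 0 if one of these zones is overloaded, and $\Phi(\tilde a)$ otherwise.
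\end{enumerate}
The strings $\tilde a$ and $a(x)$ agree in every zone that is not overloaded. Suppose one of the sets $\Cert(\tilde a)$ and $\Cert(a(x))$ contains no overloaded zone. By Lemma~\ref{lem:phi}(a), the two sets are then equal and $\Phi(\tilde a)=\Phi(a(x))$, so the output is $f(x)$. If both sets contain an overloaded zone, then the output and $f(x)$ are both 0.

Stage 2 evaluates at most $ZB(qK+h+2)\le w$ gadgets and key bits. Stage 3 evaluates at most $3^hMqK\le w$ gadgets. So each path performs at most $3w$ evaluations, each by a tree with at most $4^b$ leaves. The total size is at most $4^{3bw}=s$.
\end{proof}

\subsection{Lower bounds for far sources}

Let $P\subseteq[n]$ be a set of input positions, such as those read along a path. Let $L(P)$ be the set of pairs whose public gadget has at least $b$ positions in $P$. A constraint is \emph{free} for $P$ if $L(P)$ does not meet it and $P$ contains no position of its private gadget or key. A zone is \emph{open} for $P$ if at least $M/8$ of its constraints are free.

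Every zone is open for $P=\emptyset$, and enlarging $P$ cannot open a zone. A free constraint becomes active if we mark its private gadget and all its public gadgets outside $L(P)$. By Observation~\ref{obs:gadget}, whatever the values on $P$, this can be done by setting at most $(qK+1)(b+\ell)$ bits outside $P$.

\begin{lemma}\label{lem:zones}
Suppose the source is $G$-far. With probability $1-o(1)$ over the zones, as $w\to\infty$:
\begin{enumerate}
\item[(i)] every variable occurs in at most $\Delta$ constraints of each zone;
\item[(ii)] for every $P$ with $|P|\le D$, at most $2R$ zones are not open.
\end{enumerate}
\end{lemma}

\begin{proof}
A given variable occurs $\Delta$ or more times in a given zone with probability at most $(2qM/w)^\Delta/\Delta!\le1/\Delta!$. There are at most $w^2$ choices of variable and zone, which gives (i).

Fix $L$ with $|L|\le Gw$. By Hoeffding's inequality, a zone has fewer than $M/4$ constraints not met by $L$ with probability at most $e^{-M/8}$. Hence this happens in more than $R$ zones with probability at most $2^Ze^{-RM/8}$. There are at most $(eK)^{Gw}$ choices of $L$, and \eqref{eq:RM} gives
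\[
(eK)^{Gw}\,2^Z\,e^{-RM/8}\le e^{-w}.
\]
So we may assume that every such $L$ has at most $R$ exceptional zones.

If $|P|\le D$, then $|L(P)|\le D/b=Gw$. Consider a zone that is neither open for $P$ nor exceptional for $L(P)$. More than $M/8$ of its constraints have a position of $P$ in their private gadget or key. There are at most $8D/M\le R$ such zones, again by \eqref{eq:RM}. This gives (ii).
\end{proof}

Our first lower bound allows $q$ and $K$ to grow with $w$.

\begin{proposition}\label{prop:small}
Suppose the zones satisfy (i) and (ii), that $B\ge Zq\Delta$, and that $(Kw+ZM)2^{-\ell}\le1/4$. Put
\[
r=Z\big((qK+1)(b+\ell)+h+1\big),\qquad V=(n+1)^r.
\]
Then every decision tree of size at most $2^D/(4V)$ has error greater than $1/(4V)$ with respect to $f$.
\end{proposition}

\begin{proof}
Suppose $T$ is a counterexample. A Hamming ball of radius $r$ has at most $V$ points. By union bounds and Fact~\ref{fact:depth}, each of the following events has probability at most $1/4$ for uniform $x$:
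\begin{itemize}
\item some gadget is marked in $x$;
\item $T$ differs from $f$ somewhere in the ball of radius $r$ around $x$;
\item some point of that ball follows a path of length more than $D$.
\end{itemize}
Fix an $x$ for which none of them occurs. We will find a point $y$ in its ball with $T(y)\ne f(y)$.

Start with $y=x$ and walk down $T$ according to $y$. Let $P$ be the set of positions read so far. We change $y$ only outside $P$, so the walk so far remains valid. To \emph{commit} an open zone to a string, choose a free constraint in it and make that constraint active as described above, leaving marked gadgets unchanged. Then set its key to the string. Each zone will be committed once, so $y$ always stays within distance $r$ of $x$.

Marks are never removed, and only the chosen constraint of a zone ever has a marked private gadget. Therefore, once zone $z$ is committed, $a_z(y)$ equals the chosen string forever after.

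We keep every uncommitted zone open. Suppose $T$ is about to read position $i$, and consider the uncommitted zones that are not open for $P\cup\{i\}$. Submit them one at a time as queries to the adversary of Lemma~\ref{lem:phi}(c), and commit each to the answer. This is possible because they are still open for $P$. Then let $T$ read $y_i$.

The set $P\cup\{i\}$ lies on the path of a point of the ball, so it has size at most $D$. By (ii), at most $2R<(13/4)^h$ zones have been committed when the walk reaches a leaf. The adversary's answers therefore extend to a string $a$ such that $\Phi(a)$ differs from the label of this leaf. Commit all the remaining zones according to $a$. Now $a(y)=a$, and $y$ reaches the same leaf.

All marked public gadgets of $y$ belong to the at most $Zq$ variables of the chosen constraints. By (i), at most $Zq\Delta\le B$ constraints in any zone have a marked public gadget. Thus no zone is overloaded, and $f(y)=\Phi(a)\ne T(y)$. This contradicts the choice of $x$.
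\end{proof}

When the constraints have constant size, many of them are active on a typical input, and no changes to the input are needed.

\begin{proposition}\label{prop:const}
Fix $q,K,G,h,\ell,b,\gamma$ with $Z^2(qK+h+2)2^{-\ell}\le\gamma/8$, and let $w$ be sufficiently large. If the zones satisfy (i) and (ii), then every decision tree of size at most $2^{D/2}$ has error at least $1/2-\gamma/2$ with respect to $f$.
\end{proposition}

\begin{proof}
Truncate the tree at depth $D$ and call the result $T$. By Fact~\ref{fact:depth}, this changes its output with probability $o(1)$.

In each zone, the expected number of constraints with a marked public gadget is at most $MqK2^{-\ell}\le w2^{-\ell}$. By Markov's inequality, some zone is overloaded with probability at most $Zw2^{-\ell}/(B+1)\le\gamma/8$. It therefore suffices to prove
\begin{equation}\label{eq:adv}
\Pr[T(x)=\Phi(a(x))]\le\tfrac12+\tfrac\gamma4+o(1).
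\end{equation}

Call a zone \emph{exposed} if, on input $x$, the tree $T$ reads at least one key bit of each active constraint in that zone. Condition on a leaf, and let $P$ be the set of positions read on the way to it. By (i), a zone that is open for $P$ contains at least $M/(8q\Delta)$ free constraints with pairwise disjoint sets of variables. These constraints are active independently, each with probability at least $2^{-(qK+1)(b+\ell)}$. This probability is a positive constant, and $M/\Delta\to\infty$. So with probability $1-o(1)$ one of them is active, and then the zone is not exposed. Since $Z$ is constant, (ii) shows that the expected number of exposed zones is at most $2R+o(1)$. The same argument with $P=\emptyset$ shows that, with probability $1-o(1)$, every zone has an active constraint.

Fix all gadget bits so that every zone has an active constraint. The keys are still uniform, so $a(x)$ is uniform. We simulate $T$ by an algorithm that queries a uniform string $a$. When $T$ first reads from a key, choose that whole key uniformly at random. The one exception is the last unchosen key among the active constraints of a zone $z$. For that key, query $a_z$ and choose the key so that the XOR of the active keys equals $a_z$.

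The leaf reached and the string $a$ have the correct joint distribution, and the algorithm queries exactly the exposed zones. Apply Lemma~\ref{lem:phi}(b) and average over the gadget bits. This bounds the left side of \eqref{eq:adv} by $\frac12+R(4/13)^h+o(1)$, which proves \eqref{eq:adv}.
\end{proof}

\section{Lower bounds for proper learning}\label{sec:lower}

\subsection{Known results}\label{sec:known}

Ehrenfeucht and Haussler \cite{EH89} properly learn decision trees under every distribution in time $n^{O(\log s)}\poly(1/\eps)$. For the uniform distribution, Mehta and Raghavan \cite{MR02} find a tree of size at most $s$ in time $n^{O(\log(s/\eps))}$. Membership queries give the following improvement.

\begin{theorem}[See \cite{BLQT21}]
Size-$s$ decision trees are properly learnable with membership queries under the uniform distribution in time $\poly(n)\cdot(s/\eps)^{O(\log((\log s)/\eps))}$.
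\end{theorem}

Reductions from covering problems to decision tree learning go back to Hancock, Jiang, Li and Tromp \cite{HJLT96}. Koch, Strassle and Tan proved a superpolynomial lower bound, under randomized ETH, for learning from random examples \cite{KST23a}. They also proved NP-hardness with membership queries when the hypothesis must have size $s$ \cite{KST23b} or $O(s)$ \cite{KST24}. In all of these results the reduction chooses a non-uniform distribution. We know of no earlier superpolynomial lower bound for query learners under the uniform distribution that may output trees of any size.

\subsection{A lower bound from ETH}

We need a far source whose number of variables is asymptotically smaller than the size of the SAT instance. We obtain it by encoding the proof of Fact~\ref{fact:pcp} as a low-degree polynomial, with $\Theta(\log N)$ bits per field element. The analysis follows the local list decoding method of Sudan, Trevisan and Vadhan \cite{STV01}.

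\begin{lemma}\label{lem:source}
Fix an integer $m\ge2$. Consider a verifier that nonadaptively reads $O(N^{1/(2m)})$ bits of an $N$-bit proof, and let $1\le G\le\log N$. For large $N$ there is a $(w,K,q)$-source with
\[
N/\log N\le w=O(G^mN/\log N),\qquad K=w^{1/m},\qquad q=K^3
\]
and the following properties. If some proof is always accepted, the source is satisfiable. If every proof is accepted with probability at most $1/2$, the source is $G$-far. Given a polynomial-size circuit for the verifier, a constraint and its truth table can be sampled in time $\poly(N,K^q)$.
\end{lemma}

\begin{proof}
\emph{The encoding.} Put $A=32G$. Let $k$ be the least positive integer with $k(2^k/A)^m\ge m!\,N$, and let $\F$ be the field of size $K=2^k$. The variables are the $w=K^m$ points of $\F^m$, and the alphabet is $\F$. For large $N$ we have $k\le\log N$. Hence $w\ge N/\log N$ and $k=\Omega(\log N)$. The minimality of $k$ gives $w\le(2A)^mm!\,N/(k-1)$.

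Put $d=\lfloor K/A\rfloor$. The $m$-variate polynomials of total degree at most $d$ form a space of dimension $\binom{d+m}{m}\ge(K/A)^m/m!\ge N/k$. So we can choose $\lceil N/k\rceil$ points at which such a polynomial may take arbitrary values. We regard its values at these points as storing a proof.

\emph{The constraints.} Run the verifier $t=\lceil\log(8A)\rceil$ times independently. Let $X$ be the set of points storing the bits that it reads; we may assume $X\ne\emptyset$. Independently choose uniform $u,u'\in\F^m$. For any point $x$, define the parametrized plane
\[
\Pi_x(\alpha,\beta)=x+\alpha(u-x)+\beta(u'-x).
\]
The variables of the constraint are the points $\Pi_x(\alpha,\beta)$ with $x\in X$ and $(\alpha,\beta)\ne(0,0)$. An assignment satisfies the constraint if it extends to a polynomial of degree at most $d$ whose stored proof is accepted in all $t$ runs.

There are at most $|X|K^2\le K^3$ of these points, and each is uniformly distributed. So this is a $(w,K,q)$-source. The existence of an extension is decided by linear algebra. Its values on $X$ are determined by interpolation along lines, since $d<K-1$. This gives the sampling time. If some proof is always accepted, then any polynomial of degree at most $d$ that stores it satisfies all the constraints.

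\emph{Soundness.} Suppose every proof is accepted with probability at most $1/2$. Fix $L$ with $|L|\le Gw$, and view it as a list of values for each point. Call a point \emph{heavy} if its list has more than $8G$ values. Fewer than $w/8$ points are heavy. We use the following Johnson-type bound.

\begin{quote}
$(*)$ Let $\mathcal P$ be a set of polynomials of degree at most $d$ on $\F^j$. Suppose that at half or more of the points, the members of $\mathcal P$ take at most $8G$ values. Then $|\mathcal P|\le A$.
\end{quote}
To see this, evaluate two independent uniform members at a uniform point. They agree with probability at least $1/(16G)=2/A$. By the Schwartz--Zippel lemma, they agree with probability at most $1/|\mathcal P|+1/A$.

The restriction of $\Pi_x$ to the line $\alpha+\beta=1$ is $\alpha u+(1-\alpha)u'$, which does not depend on $x$. Call it the \emph{common line}. Let $\mathcal Q$ be the set of univariate polynomials of degree at most $d$ whose values along the common line lie in the lists. By Markov's inequality and $(*)$, we have $|\mathcal Q|\le A$ with probability at least $3/4$.

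Let $\mathcal P_x$ be the set of bivariate polynomials of degree at most $d$ whose value at each $(\alpha,\beta)\ne(0,0)$ lies in the list of $\Pi_x(\alpha,\beta)$. Call $x$ \emph{ambiguous} if two distinct members of $\mathcal P_x$ coincide on the line $\alpha+\beta=1$. We claim that, for each fixed $x$,
\begin{equation}\label{eq:amb}
\Pr_{u,u'}[x\text{ is ambiguous}]\le(64+2A)/K.
\end{equation}

Count the nonzero parameters $(\alpha,\beta)$ that $\Pi_x$ maps to heavy points. This count has mean at most $K^2/8$. Its variance is at most $K^3$, since linearly independent parameters have independent images. By Chebyshev's inequality, the count is at most $K^2/4$ except with probability $64/K$. In that case $|\mathcal P_x|\le A$ by $(*)$.

Next, composing $\Pi_x$ with a uniformly random invertible linear map of $\F^2$ does not change its distribution. We may therefore condition on $\Pi_x$ and replace $\alpha+\beta=1$ by a uniform choice among the $K^2-1$ lines that miss the origin. A nonzero polynomial of degree at most $d<K$ vanishes identically on at most $d$ lines. So when $|\mathcal P_x|\le A$, two members coincide on the chosen line with probability at most $A^2d/(K^2-1)\le2A/K$. This proves \eqref{eq:amb}.

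For each $\varphi\in\mathcal Q$, define a proof $\pi_\varphi$ as follows. If exactly one member of $\mathcal P_x$ restricts to $\varphi$ on the common line, store at $x$ its value at the origin. Otherwise store 0 at $x$. These proofs depend on $L,u,u'$, but not on the verifier's coins.

Suppose $L$ meets the sampled constraint, by way of a polynomial $g$, and no point of $X$ is ambiguous. The restriction $\varphi$ of $g$ to the common line belongs to $\mathcal Q$, and $g\circ\Pi_x\in\mathcal P_x$ for every $x\in X$. Hence $\pi_\varphi$ agrees with $g$ on $X$, and it is accepted in all $t$ runs. Consequently $L$ meets a random constraint with probability at most
\[
\frac14+O\big(tN^{1/(2m)}\big)\cdot\frac{64+2A}{K}+A2^{-t}\ \le\ \frac38+o(1).
\]
Here we used $K\ge(N/\log N)^{1/m}$. Thus the source is $G$-far.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $m=\lceil200/\theta\rceil$. Given a 3CNF formula, take the verifier of Fact~\ref{fact:pcp} with $\alpha=1/(2m)$, or the random-clause verifier in the case of Gap-ETH. Its proof length $N$ may be taken to be proportional to the number of clauses. Apply Lemma~\ref{lem:source}, with an integer $G\le\log N$ to be chosen below. Then construct $f$ as in \eqref{eq:target}, with
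\[
\gamma=\tfrac12,\qquad h=\lceil45(\log w)/m\rceil,\qquad \ell=\lceil2\log w\rceil,\qquad b=\lceil\log(\ell+1)\rceil .
\]

We check the conditions for large $N$. We have
\[
qK=w^{4/m},\qquad (13/12)^h\ge w^{5/m},\qquad Z\le4w^{90/m}.
\]
Since $m\ge200$, it follows that $B\ge w^{1-95/m}\ge Zq\Delta$. So \eqref{eq:params} holds. Also $(Kw+ZM)2^{-\ell}=o(1)$, and $n\le w^2\le\log^2s$. The quantity $V$ of Proposition~\ref{prop:small} satisfies
\[
\log(4V)\le w^{95/m}\le w^{\theta/2}.
\]
Since $\log s\ge w$, this gives $3\eps\le1/(4V)$. Finally,
\begin{equation}\label{eq:logs}
\log s=6bw=O\Big(\frac{G^mN\log\log N}{\log N}\Big).
\end{equation}
Constructing $f$, and evaluating it at a point, each take time $2^{o(N)}$.

Run the supposed learner on $f$ with parameters $n,s,\eps$, and stop it if it exceeds its time bound. Reject unless it outputs a tree of size at most $s^{G/7}$. Otherwise estimate the error of that tree to within $\eps$ by sampling, and accept if the estimate is at most $2\eps$.

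If the formula is satisfiable, then $f$ is a legal target by Proposition~\ref{prop:yes}. We then accept with probability at least $2/3-o(1)$, provided the learner's hypotheses have size at most $s^{G/7}$. If the formula is a no-instance, the source is $G$-far. Since $s^{G/7}=2^{6D/7}\le2^D/(4V)$, Lemma~\ref{lem:zones} and Proposition~\ref{prop:small} show that we accept with probability $o(1)$.

For (a), take $c=1/(m+2)$ and $G=\lceil7(\log N)^c\rceil$. By \eqref{eq:logs}, $G\log s=o(N)$. In particular $\log\log s\le\log N$. So the learner's running time, and hence its hypothesis size, is at most $s^{G/7}$. The whole procedure takes time $2^{o(N)}$.

For (b), take $G=\lceil7C\rceil$. Again $\log\log s\le\log N$. By \eqref{eq:logs}, the whole procedure takes time $2^{O(cN)+o(N)}$, where the implied constant does not depend on $c$. For small enough $c$ this is $O(2^{\delta N/2})$, with $\delta$ as in the assumption.

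In both cases we contradict Gap-ETH. For non-uniform ETH, we also hard-wire the verifier, amplify the success probability, and fix the random bits. Converting the algorithm to a circuit has polynomial overhead, which in (b) is absorbed by decreasing $c$.

The last sentence of the theorem follows from (a), since $n$ and $1/\eps$ are at most $s$.
\end{proof}

\subsection{A lower bound for constant error}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
Suppose a proper learner achieves error $1/2-\gamma$ in time $(ns)^C$, where $C\ge1$. Put $G=\lceil13C\rceil$ and $\eta=1/(1024G^2)$. Let $\Sigma_0$ and $\delta$ be given by the assumption for this $\eta$. Let $t$ be a large constant, to be chosen below.

Given an instance on $N$ vertices, divide the vertices into $w=\lceil N/t\rceil$ groups of size at most $t$. Treat each group as one variable over an alphabet of size $K=|\Sigma_0|^t$. A uniformly random edge gives a constraint on at most two groups. By regularity, each group occurs in it with probability at most $2t/N\le4/w$. So this is a $(w,K,2)$-source, and it is satisfiable if the instance has value 1.

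If the value is at most $\eta$, then the source is $G$-far, by the usual rounding of lists \cite{LY94}. Indeed, suppose a set $L$ with $|L|\le Gw$ meets more than half of the constraints. Fewer than $w/16$ groups have more than $16G$ listed values, and these groups occur in at most a quarter of the constraints. Choose a uniform value from each nonempty list. In expectation, this satisfies more than a $\frac14(16G)^{-2}=\eta$ fraction of the constraints, which is a contradiction.

Construct $f$ with the given $\gamma$ and
\[
h=\lceil18\log K\rceil,\qquad \ell=\big\lceil\log\big(8Z^2(2K+h+2)/\gamma\big)\big\rceil,\qquad b=\lceil\log(\ell+1)\rceil .
\]
As $t$ grows, we have $\ell=O(t)$ and $b=O(\log t)$, while $(13/12)^h\ge K^2$. Fix $t$ so large that the last inequality of \eqref{eq:params} holds and $7Cb/t<\delta$. The remaining conditions of \eqref{eq:params} and of Proposition~\ref{prop:const} hold for large $N$. Moreover $n=O(w)$.

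Run the learner on $f$ for $(ns)^C\le2^{D/2}$ steps. Accept if it outputs a tree whose error, estimated to within $\gamma/8$, is at most $1/2-3\gamma/4$. By Proposition~\ref{prop:yes}, an instance of value 1 is accepted with probability at least $2/3-o(1)$. By Lemma~\ref{lem:zones} and Proposition~\ref{prop:const}, an instance of value at most $\eta$ is accepted with probability $o(1)$. The running time is $2^{6Cbw}\poly(N)=O(2^{\delta N})$, contrary to the assumption.
\end{proof}

Both reductions use the learner as a black box and hold a circuit for $f$. Running that circuit reversibly answers quantum membership queries. This proves the quantum versions of the two theorems stated in the introduction.

\section{Conclusion}

Assuming non-uniform ETH or Gap-ETH, decision trees are not properly learnable in time $\poly(n,s,1/\eps)$ under the uniform distribution, even with membership queries. The obstacle is finding the tree, since the same targets can be learned improperly in polynomial time.

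Our bound for constant error needs the small-soundness assumption, and it gives no explicit rate of growth in the exponent. Does it follow from ETH alone, and is the $s^{O(\log\log s)}$ running time of \cite{BLQT21} optimal at constant error? The construction also relies on parities and addressing, so the case of monotone targets remains open.

\begin{thebibliography}{99}

\bibitem{ABK16}
S. Aaronson, S. Ben-David, R. Kothari,
\emph{Separations in query complexity using cheat sheets},
Proceedings of the 48th STOC (2016).

\bibitem{AS07}
A. At\i c\i, R.~A. Servedio,
\emph{Quantum algorithms for learning and testing juntas},
Quantum Information Processing \textbf{6}(5) (2007); arXiv:0707.3479.

\bibitem{BKKMS16}
E. Ben-Sasson, Y. Kaplan, S. Kopparty, O. Meir, H. Stichtenoth,
\emph{Constant rate PCPs for Circuit-SAT with sublinear query complexity},
Journal of the ACM \textbf{63}(4) (2016).

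\bibitem{BLQT21}
G. Blanc, J. Lange, M. Qiao, L.-Y. Tan,
\emph{Properly learning decision trees in almost polynomial time},
Proceedings of the 62nd FOCS (2021); arXiv:2109.00637.

\bibitem{BLQT22}
G. Blanc, J. Lange, M. Qiao, L.-Y. Tan,
\emph{Open problem: Properly learning decision trees in polynomial time?},
Proceedings of the 35th COLT (2022).

\bibitem{BJ99}
N.~H. Bshouty, J.~C. Jackson,
\emph{Learning DNF over the uniform distribution using a quantum example oracle},
SIAM Journal on Computing \textbf{28}(3), pp.~1136--1153 (1999).

\bibitem{Din16}
I. Dinur,
\emph{Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover},
ECCC Report TR16-128 (2016).

\bibitem{EH89}
A. Ehrenfeucht, D. Haussler,
\emph{Learning decision trees from random examples},
Information and Computation \textbf{82}(3) (1989).

\bibitem{HJLT96}
T. Hancock, T. Jiang, M. Li, J. Tromp,
\emph{Lower bounds on learning decision lists and trees},
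Information and Computation \textbf{126}(2) (1996).

\bibitem{IPZ01}
R. Impagliazzo, R. Paturi, F. Zane,
\emph{Which problems have strongly exponential complexity?},
Journal of Computer and System Sciences \textbf{63}(4) (2001).

\bibitem{KST23a}
C. Koch, C. Strassle, L.-Y. Tan,
\emph{Superpolynomial lower bounds for decision tree learning and testing},
Proceedings of the 34th SODA (2023).

\bibitem{KST23b}
C. Koch, C. Strassle, L.-Y. Tan,
\emph{Properly learning decision trees with queries is NP-hard},
Proceedings of the 64th FOCS (2023).

\bibitem{KST24}
C. Koch, C. Strassle, L.-Y. Tan,
\emph{Superconstant inapproximability of decision tree learning},
Proceedings of the 37th COLT (2024).

\bibitem{KRS15}
R. Kothari, D. Racicot-Desloges, M. Santha,
\emph{Separating decision tree complexity from subcube partition complexity},
Proceedings of APPROX/RANDOM (2015).

\bibitem{KM93}
E. Kushilevitz, Y. Mansour,
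\emph{Learning decision trees using the Fourier spectrum},
SIAM Journal on Computing \textbf{22}(6), pp.~1331--1348 (1993).

\bibitem{LY94}
C. Lund, M. Yannakakis,
\emph{On the hardness of approximating minimization problems},
Journal of the ACM \textbf{41}(5) (1994).

\bibitem{MR17}
P. Manurangsi, P. Raghavendra,
\emph{A birthday repetition theorem and complexity of approximating dense CSPs},
Proceedings of the 44th ICALP (2017).

\bibitem{MR02}
D. Mehta, V. Raghavan,
\emph{Decision tree approximations of Boolean functions},
Theoretical Computer Science \textbf{270} (2002).

\bibitem{Sav02}
P. Savick\'y,
\emph{On determinism versus unambiguous nondeterminism for decision trees},
ECCC Report TR02-009 (2002).

\bibitem{STV01}
M. Sudan, L. Trevisan, S. Vadhan,
\emph{Pseudorandom generators without the XOR lemma},
Journal of Computer and System Sciences \textbf{62}(2) (2001).

\end{thebibliography}
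\end{document}
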